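# A Rank Threshold for the Stability of Quaternion Principal Component Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much relaxed quaternion principal component pursuit amplifies arbitrary noise of Frobenius norm at most $\delta$. Li and Zhang bounded the error by $Cn\delta$ for a $\mu$-incoherent $n\times n$ matrix of rank $r\le cn/(\mu\log^2n)$ with a small constant fraction of randomly located outliers. Fix $\varepsilon>0$ and let the admissible fraction depend on $\varepsilon$. With high probability, the error of the same program is at most $Cn^{\varepsilon}\max\{\mu r,\sqrt n\}\delta$, and at most $Cn^{1/4+\varepsilon}\delta$ when $\mu r\le n^{1/2-\varepsilon}$. Examples with bounded $\mu$ show that the orders $n^{1/4}$ below rank $n^{1/2-\varepsilon}$ and $r$ above rank $n^{1/2+\varepsilon}$ are optimal up to factors $n^{\varepsilon}$. The results also apply to real matrices.

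**Key words:** *quaternion principal component pursuit, adversarial noise, worst-case error, rank threshold*

**Mathematics Subject Classification:** *15A83, 90C25, 15B33*

## 1 Introduction

Principal component pursuit (PCP) separates a data matrix into a low-rank part and a sparse part by convex optimization. Candès et al. [4] proved that the separation is exact for incoherent matrices with randomly located outliers. Zhou et al. [19] allowed additional noise of Frobenius norm at most $\delta$. They obtained an error of order $n\delta$ and asked whether the factor $n$ can be removed.

Quaternion matrices are the natural setting when the data are color images. Jia et al. [10] established exact recovery in this setting. Li and Zhang [12, Theorem 3.1] extended the estimate $Cn\delta$ to quaternion matrices, and this is the theorem that we improve.

Several sharper estimates are available for related real models. Chen et al. [5] obtained nearly optimal rates for random noise and random outlier signs, when the rank, incoherence and condition number are bounded. Agarwal et al. [1] constrained the entries of the low-rank part, and Hsu et al. [9] treated deterministic supports with few outliers in each row and column. Wong and Lee [17] stated a bound of order $\sqrt n\,\delta$ for a model with missing entries. In the opposite direction, Krahmer and Stöger [11] showed that matrix completion is badly conditioned under adversarial noise. Their examples are feasible points, and they left the behavior of minimizers open.

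In this paper, we determine how the worst-case error of the minimizers depends on the rank. Consider square matrices with bounded incoherence and a sufficiently small constant fraction of randomly located outliers. Up to an arbitrarily small power of $n$, the worst-case error is $n^{1/4}\delta$ when $r$ is polynomially below $\sqrt n$, and $r\delta$ when $r$ is polynomially above $\sqrt n$. Its exponent therefore jumps from $1/4$ to $1/2$ at the threshold. In particular, with full observations, a bound of order $\sqrt n\,\delta$ is too weak in the first range and cannot hold in the second.

The upper bounds come from testing the optimality condition row by row. The lower bounds come from a recursive construction which turns noise of high rank into an error concentrated on a small subspace or a small block.

Section 2 collects notation and probabilistic tools. Section 3 states and proves the upper and lower bounds. Section 4 concludes the paper.

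## 2 Preliminaries

Let $\mathbb Q$ be the quaternion algebra. We regard $\mathbb Q^{n_1\times n_2}$ as a real Euclidean space with $\langle A,B\rangle=\mathrm{Re}\,\mathrm{Tr}(A^*B)$. The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. We write $A_i$ for the $i$th row, $|A|=(A^*A)^{1/2}$, and $\circ$ for the entrywise product.

Quaternion matrices have singular value decompositions [18]. Viewed as a real linear map, such a matrix has the same singular values, each repeated four times. Hence the usual norm dualities and the operator monotonicity of the square root remain valid. A *Gaussian matrix* has independent standard normal real components.

**Proposition 2.1.** *The following facts are known. Here $g$ is a standard Gaussian vector in a Euclidean space.*

1. *(Sudakov–Fernique [16].) If two centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.*
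2. *([3, Theorem 6.10].) A convex $L$-Lipschitz function $f$ of independent $[0,1]$-valued variables satisfies $\mathbb P(f>\mathbb Ef+Lt)\le e^{-t^2/2}$.*
3. *(Šidák [15].) $\mathbb P(|\langle g,v_i\rangle|\le\tau_i\text{ for all }i)\ge\prod_i\mathbb P(|\langle g,v_i\rangle|\le\tau_i)$.*
4. *([14].) For a closed set $\mathcal P$, $\mathbb E\exp(\mathrm{dist}(g,\mathcal P)^2/4)\le1/\mathbb P(g\in\mathcal P)$.*
5. *([16].) Let $G$ have at most $n$ rows and columns, and be Gaussian or have independent centered entries bounded by $1$. Then $\mathbb E\|G\|^2\le Cn$ and $\mathbb P(\|G\|>C\sqrt n)\le Ce^{-n}$.*

Let $P_\Omega$ denote restriction to the entries in $\Omega$. We control it through an empirical process, as Gong et al. [8] did on the tangent space of a real matrix.

**Proposition 2.2.** *Let $\Omega$ contain each position independently with probability $\rho$. Define $u(\rho)$ by $\mathbb P(|g|>u(\rho))=\rho$ for a standard normal $g$. Let $\mathcal K$ be a bounded set of matrices and $G$ a Gaussian matrix. With probability at least $1-e^{-t^2/2}$,*
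$$\sup_{H\in\mathcal K}\big(\|P_\Omega H\|_1-\rho\|H\|_1\big)\le\frac2{u(\rho)}\,\mathbb E\sup_{H\in\mathcal K}\langle G,H\rangle+t\sup_{H\in\mathcal K}\|H\|_F.$$

*Proof.* By symmetrization, the mean of the left side is at most $2\mathbb E\sup\sum\xi_{ij}|H_{ij}|$. Here we may take $\xi_{ij}=\mathrm{sgn}(g_{ij})1_{|g_{ij}|>u(\rho)}$ with independent standard normal $g_{ij}$. We have $\mathbb E[g_{ij}\mid\xi_{ij}]=u'\xi_{ij}$ for some $u'\ge u(\rho)$. Jensen's inequality bounds the mean by $\frac2{u(\rho)}\mathbb E\sup\sum g_{ij}|H_{ij}|$. Since the modulus is $1$-Lipschitz, parts 1 and 2 of Proposition 2.1 finish the proof. □

For $t>0$, put $\Pi_t(Z)=I-t^2(Z^*Z+t^2I)^{-1}$. The next proposition is in the spirit of reverse iterative volume sampling [6].

**Proposition 2.3.** *Given $Z$ and $t$, there are random weights $w_i\ge0$ such that the matrix $\tilde Z$ with rows $\sqrt{w_i}Z_i$ satisfies*
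$$\mathbb E\,\Pi_t(\tilde Z)=\Pi_t(Z),\qquad\mathbb Ew_i\le2,\qquad\mathbb E\,\#\{i:w_i\ne0\}\le\|Z\|_*/t.$$

*Proof.* Start with all weights equal to $1$ and update them in turn. Let $R=(t^2I+\sum_kw_kZ_k^*Z_k)^{-1}$. At step $i$, let $R_0$ be its value with $w_i=0$, and put $x=Z_iR_0Z_i^*\ge0$. The Sherman–Morrison formula reads
$$R=R_0-\frac{w_i}{1+w_ix}R_0Z_i^*Z_iR_0.$$
If $x\ge1$, keep $w_i=1$. If $x=0$, set $w_i=0$. Otherwise, set $w_i=1/x$ with probability $2x/(1+x)$, and $w_i=0$ with the remaining probability.

Then $R$ is a martingale and $\mathbb Ew_i\le2$. The conditional probability of $w_i\ne0$ is at most $2x/(1+x)=2Z_iRZ_i^*$, with $R$ taken before the update. So the expected number of nonzero weights is at most $2\,\mathrm{Tr}\,\Pi_t(Z)\le\|Z\|_*/t$. □

For $V$ with orthonormal columns, write $P_V=VV^*$ and $P_V^\perp=I-P_V$. The use of Šidák's inequality to find points in a polytope, as below, goes back to Gluskin [7].

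**Proposition 2.4.** *Fix $V\in\mathbb Q^{n\times r}$ with orthonormal columns and $s\le n$. Let $W=n^{-1/2}GP_V^\perp$, where $G\in\mathbb Q^{s\times n}$ is Gaussian. With probability at least $1-Cn^{-10}$, we have $\|W\|\le C$ and the following property. For all $k\le n$, all $B_1,\dots,B_k\in\mathbb Q^{1\times s}$ and all integers $\tau_i\in[2,n]$, there is a matrix $W'$ with*
$$W'V=0,\qquad\|B_iW'\|_\infty\le\frac{3\tau_i\|B_i\|}{\sqrt n},\qquad\|W-W'\|_F^2\le C\Big(\sum_ie^{-\tau_i^2/2}+\frac{ks\log n}n\Big).$$

*Proof.* We may assume that $n$ is large, $k\ge1$ and the $B_i$ are unit vectors. First fix the $B_i$ and $\tau_i$. The matrix $GP_V^\perp$ is a standard Gaussian vector in the real space $\{G':G'V=0\}$. Let $\mathcal P$ be the subset of this space on which all real components of $B_iG'$ are bounded by $\tau_i$, for every $i$.

By Šidák's inequality, $\mathcal P$ has measure at least
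$$\prod_i(1-e^{-\tau_i^2/2})^{4n}\ge\exp\Big(-8n\sum_ie^{-\tau_i^2/2}\Big).$$
By Proposition 2.1(4), the squared distance from $GP_V^\perp$ to $\mathcal P$ exceeds $32n\sum_ie^{-\tau_i^2/2}+4x$ with probability at most $e^{-x}$.

Take $x=Cks\log n$. Apply a union bound over $k$, the $\tau_i$, and the $B_i$ in an $n^{-2}$-net of the sphere, which has at most $(3n^2)^{4s}$ points. For general $B_i$, use the nearest net points and let $\sqrt nW'$ be the projection of $GP_V^\perp$ onto $\mathcal P$. Its Frobenius norm is at most $\|G\|_F\le Cn$. So passing from the net to $B_i$ changes each entry of $\sqrt nB_iW'$ by at most $1$. □

## 3 Main Model and Result

### 3.1 Stable quaternion PCP

We observe $M=L_0+S_0+Z_0\in\mathbb Q^{n_1\times n_2}$, where $\|Z_0\|_F\le\delta$ and $L_0=U\Sigma_rV^*$ is a compact singular value decomposition of rank $r\ge1$.

**Assumption 3.1.** The matrix $L_0$ is $\mu$-incoherent:
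$$\max_i\|U_i\|^2\le\frac{\mu r}{n_1},\qquad\max_j\|V_j\|^2\le\frac{\mu r}{n_2},\qquad\|UV^*\|_\infty\le\sqrt{\frac{\mu r}{n_1n_2}}.$$

**Assumption 3.2.** The support $\Omega$ of $S_0$ is a uniformly random set of $m$ positions.

Put $n=\max\{n_1,n_2\}$, $n_{(2)}=\min\{n_1,n_2\}$ and $\lambda=1/\sqrt n$. As in [12], we solve
$$\min\ \|L\|_*+\lambda\|S\|_1\qquad\text{s.t.}\quad\|M-L-S\|_F\le\delta.\tag{3.1}$$
For a solution $(\hat L,\hat S)$, write
$$\mathrm{Err}=\big(\|\hat L-L_0\|_F^2+\|\hat S-S_0\|_F^2\big)^{1/2}.$$
Finally, let $\nu=\mu rn/n_{(2)}$ and $\bar\nu=\max\{\nu,\sqrt n\}$. For square matrices, $\nu=\mu r$.

**Theorem 3.1.** *For each $\varepsilon\in(0,1/4]$ there are constants $\rho_r,\rho_s,C>0$, depending only on $\varepsilon$, with the following property. Let Assumptions 3.1 and 3.2 hold with*
$$r\le\rho_rn_{(2)}\mu^{-1}(\log n)^{-2}\qquad\text{and}\qquad m\le\rho_sn_1n_2.$$
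*With probability at least $1-Cn^{-10}$, for all values of $S_0$ on $\Omega$, all $\delta\ge0$ and all $\|Z_0\|_F\le\delta$, every solution of (3.1) satisfies*
$$\mathrm{Err}\le C\min\{\sqrt{\mu rn},\ n^\varepsilon\bar\nu\}\,\delta.\tag{3.2}$$
*If $\nu\le n^{1/2-\varepsilon}$, it also satisfies*
$$\mathrm{Err}\le Cn^{1/4+\varepsilon}\delta.\tag{3.3}$$

For a fixed $\varepsilon$, these are the hypotheses of [12, Theorem 3.1]. Since $\sqrt{\mu rn}=O(n/\log n)$, the bound $Cn\delta$ is improved at every admissible rank. The second theorem shows that the exponents are optimal for square matrices.

**Theorem 3.2.** *Fix $\varepsilon\in(0,1/4]$ and $\rho\in(0,1)$. Let $n_1=n_2=n$ be sufficiently large, $1\le r\le n/128$ and $m=\lfloor\rho n^2\rfloor$. There are a real $128$-incoherent matrix $L_0$ of rank $r$, a real matrix $\Sigma$ without zero entries, and $\delta>0$ with the following property.*

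*Let $S_0=P_\Omega\Sigma$, with $\Omega$ as in Assumption 3.2. With probability at least $1-e^{-cn}$, there is a real $Z_0$ with $\|Z_0\|_F\le\delta$ for which every solution of (3.1) satisfies*
$$\mathrm{Err}\ge\begin{cases}n^{1/4-\varepsilon}\delta,&r<n^{1/2+\varepsilon},\\ n^{-\varepsilon}r\,\delta,&r\ge n^{1/2+\varepsilon}.\end{cases}$$

Taking real parts increases none of the norms in (3.1). So for real data, a solution over real matrices is also a solution over $\mathbb Q$, and both theorems apply to the program of [19].

Below, constants may depend on $\varepsilon$, and in Section 3.4 also on $\rho$. We may assume that $n$ is large.

### 3.2 Subgradients and row profiles

Pad all matrices with zeros to size $n\times n$, and take $\rho_r=1$. The hypotheses of Theorem 3.1 give
$$\|U_i\|^2,\ \|V_j\|^2\le\nu/n,\qquad\|UV^*\|_\infty\le\lambda/4,\qquad r\le\nu\le n/\log^2n.$$
Let $P_{T^\perp}H=P_U^\perp HP_V^\perp$ and $P_TH=H-P_{T^\perp}H$.

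We call a pair $(a,a')$ of vectors a *profile* of $H$ if there are $X,Y$ such that
$$P_{T^\perp}H=XY^*,\qquad XX^*\preceq|H^*P_U^\perp|,\qquad YY^*\preceq|HP_V^\perp|,$$
$$a_i=\|X_i\|^2+\lambda\|H_i\|_1,\qquad a_j'=\|Y_j\|^2+\lambda\|(H^*)_j\|_1.$$
Multiplying $H$ by a positive number multiplies its profiles by that number.

**Lemma 3.3.** *Every $H$ satisfies $\|H\|_F\le\|P_{T^\perp}H\|_*+2\sqrt\nu\,\lambda\|H\|_1$. If $(a,a')$ is a profile of $H$, then*
$$\|H\|_F^2\le2\bar\nu\,(\|a\|^2+\|a'\|^2).$$

*Proof.* Incoherence gives $\|H_iV\|\le\sqrt\nu\,\lambda\|H_i\|_1$, and likewise for columns. This proves the first claim. It also gives $\|P_TH\|_F^2\le\nu(\|a\|^2+\|a'\|^2)$. Finally,
$$\|P_{T^\perp}H\|_F^2=\langle XY^*,H\rangle\le\sum_{i,j}\frac{\|X_i\|^2+\|Y_j\|^2}2|H_{ij}|\le\frac{\sqrt n}2(\|a\|^2+\|a'\|^2).\qquad\square$$

For a solution of (3.1), define
$$H=\hat L-L_0,\quad E=H+\hat S-S_0,\quad\mathcal B=\|\hat L\|_*-\langle UV^*,\hat L\rangle,\quad\mathcal M=\mathcal B+\lambda\|H\|_1.$$
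Feasibility gives $\|E\|_F\le2\delta$. Hence $\lambda\|E\|_1\le2\sqrt{n_{(2)}}\,\delta$ and $\mathrm{Err}\le2\|H\|_F+2\delta$.

**Lemma 3.4.** *We have $\|P_{T^\perp}H\|_*\le\mathcal B$. Moreover, $H$ has a profile with $\sum_ia_i\le2\mathcal M$ and*
$$a_i\le2\lambda\|(P_\Omega H)_i\|_1+2\|E_i\|+f_i,\tag{3.4}$$
*where the vector $f\ge0$ satisfies*
$$\|f\|\le2\sqrt{\nu/n}\,\|H\|_F,\qquad f_i\le a_i/4+2\nu\mathcal M/n.\tag{3.5}$$
*The corresponding statements hold for $a'$ and the columns.*

*Proof.* From a compact singular value decomposition of $\hat L$, form $\hat X=\hat U\hat\Sigma^{1/2}$ and $\hat Y=\hat V\hat\Sigma^{1/2}$. Put $X=P_U^\perp\hat X$, $Y=P_V^\perp\hat Y$ and $\Xi=U^*\hat X-V^*\hat Y$. Then $P_{T^\perp}H=XY^*$, and
$$(YY^*)^2=(P_V^\perp|\hat L|P_V^\perp)^2\preceq P_V^\perp|\hat L|^2P_V^\perp=|HP_V^\perp|^2.$$
Taking square roots, and arguing in the same way for $X$, shows that $X,Y$ define a profile. The identity
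$$2\mathcal B=\|X\|_F^2+\|Y\|_F^2+\|\Xi\|_F^2$$
gives the bounds on $\|P_{T^\perp}H\|_*$ and $\sum a_i$.

The solution is optimal among all decompositions of $\hat L+\hat S$. So there is a common subgradient $\Lambda\in\partial\|\hat L\|_*\cap\lambda\partial\|\hat S\|_1$. It satisfies
$$\|\Lambda\|\le1,\qquad\Lambda\hat Y=\hat X,\qquad\|\Lambda\|_\infty\le\lambda,\qquad\langle\Lambda_{ij},\hat S_{ij}\rangle=\lambda|\hat S_{ij}|.$$
Outside $\Omega$ we have $H=E-\hat S$, so $\langle\Lambda_{ij},H_{ij}\rangle\le2\lambda|E_{ij}|-\lambda|H_{ij}|$. On $\Omega$, this inner product is at most $\lambda|H_{ij}|$. Therefore
$$\mathrm{Re}(H\Lambda^*)_{ii}+\lambda\|H_i\|_1\le2\lambda\|(P_\Omega H)_i\|_1+2\|E_i\|.$$
Since $P_U^\perp H\Lambda^*=X\hat X^*$, we have
$$H\Lambda^*=XX^*+P_U^\perp H\Lambda^*P_U+P_UH\Lambda^*.$$
Let $f_i$ be the sum of the moduli of the $i$th diagonal entries of the last two terms. Then (3.4) holds. The first bound in (3.5) follows from $\|P_Ue_i\|\le\sqrt{\nu/n}$.

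For the second bound, note that $\|(P_UH)_i\|_1\le(\nu/n)\|H\|_1$ and
$$P_U^\perp H\Lambda^*P_U=(H-P_UH)VU^*+X\Xi^*U^*.$$
Consequently,
$$f_i\le\frac\lambda4\|H_i\|_1+\frac{5\nu}{4n}\lambda\|H\|_1+\|X_i\|\sqrt{2\mathcal B\nu/n}\le\frac{a_i}4+\frac{2\nu\mathcal M}n.\qquad\square$$

### 3.3 Main result

It remains to control the term containing $\Omega$ in (3.4). Put
$$\eta=\varepsilon/3,\qquad\theta=1/2-\eta,\qquad s_0=n^{2-\varepsilon}/\bar\nu^2,\qquad[a]=\max_{I\ne\emptyset}|I|^{-\theta}\sum_{i\in I}a_i.$$
Let $\mathcal K$ be the deterministic set of all matrices having a profile with $[a],[a']\le1$. For such a profile, the $i$th largest entry of $a$ is at most $i^{\theta-1}$. Hence $\|a\|,\|a'\|\le C$. Lemma 3.3 gives, for $H\in\mathcal K$,
$$\|H\|_F\le C\sqrt{\bar\nu},\qquad\|HP_V^\perp\|_*\le\|X\|_F\|Y\|_F+\sqrt r\|H\|_F\le C\bar\nu.\tag{3.6}$$

**Lemma 3.5.** *Let $1\le s\le s_0$. On the event of Proposition 2.4, every $H\in\mathcal K$ satisfies*
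$$\mathrm{Tr}(W|HP_V^\perp|W^*)\le Cs^\theta.$$

*Proof.* Let $Z=HP_V^\perp$ and $\varphi(t)=\mathrm{Tr}(W\Pi_t(Z)W^*)$. The quantity to be bounded equals $\frac2\pi\int_0^\infty\varphi(t)\,dt$. Since $\varphi(t)\le C\min\{s,\bar\nu/t^2\}$, the ranges $t\le s^{\theta-1}$ and $t\ge\bar\nu$ contribute at most $Cs^\theta$.

Fix $t\in[s^{\theta-1},\bar\nu]$ and define $q$ by $t=q^{\theta-1}$. Number the rows so that $a_i$ is nonincreasing, and put $\tau_i=\lceil2\sqrt{\log(e+i/q)}\,\rceil\in[2,n]$. Then
$$\sum_ie^{-\tau_i^2/2}\le q,\qquad\sum_{i\le q}\tau_ia_i\le3q^\theta,\qquad\sum_{i>q}\tau_i^2a_i^2\le Cq^{2\theta-1}.\tag{3.7}$$
The last inequality uses $\tau_i^2\le C(i/q)^\eta$ for $i>q$.

Take the weights of Proposition 2.3. Let $\tilde H$ have rows $\sqrt{w_i}H_i$, so that $\tilde Z=\tilde HP_V^\perp$. Put $\tilde\Pi=\Pi_t(\tilde Z)$, $\tilde\varphi=\mathrm{Tr}(W\tilde\Pi W^*)$ and
$$B=t\tilde Z(\tilde Z^*\tilde Z+t^2I)^{-1}W^*.$$
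Then $B^*\tilde Z=tW\tilde\Pi$, $\|B\|\le C$ and $\|B\|_F^2\le\tilde\varphi$. Apply Proposition 2.4 to the nonzero rows of $B$. As $W'V=0$, we obtain
$$\begin{aligned}\tilde\varphi&=t^{-1}\langle BW',\tilde H\rangle+\langle W-W',W\tilde\Pi\rangle\\&\le3t^{-1}\sum_i\tau_i\|B_i\|\sqrt{w_i}\,a_i+\sqrt{\tilde\varphi}\,\|W-W'\|_F.\end{aligned}$$
Use $\|B_i\|\le C$ for $i\le q$ and the Cauchy–Schwarz inequality for $i>q$. This yields
$$\tilde\varphi\le C\Big(t^{-1}\sum_{i\le q}\tau_i\sqrt{w_i}\,a_i+t^{-2}\sum_{i>q}\tau_i^2w_ia_i^2+\|W-W'\|_F^2\Big).$$
Averaging over the weights, and using (3.6) and (3.7), gives
$$\varphi(t)\le C\Big(t^{-1/(1-\theta)}+\frac{s\bar\nu\log n}{nt}\Big).$$
The integral over $[s^{\theta-1},\bar\nu]$ is at most $Cs^\theta+Cs\bar\nu(\log n)^2/n$. Since $s^{1-\theta}\bar\nu/n\le n^{-\varepsilon/6}$, the lemma follows. □

**Lemma 3.6.** *Let $\rho_s$ be sufficiently small. With probability at least $1-Cn^{-10}$,*
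$$\lambda\|P_\Omega H\|_1\le\tfrac18\big(\|P_{T^\perp}H\|_*+\lambda\|H\|_1\big)\quad\text{for all }H.\tag{3.8}$$
*If $\bar\nu\le n^{1-\varepsilon}$, then with the same probability*
$$\lambda\sum_{i\in I}\|(P_\Omega H)_i\|_1\le\tfrac18|I|^\theta\quad\text{for all }H\in\mathcal K,\ |I|\le s_0,\tag{3.9}$$
*and likewise for columns.*

*Proof.* Both properties pass to subsets of $\Omega$. A Bernoulli set of density $\rho=2\rho_s$ has at least $m$ points among the original $n_1n_2$ positions, except with probability $e^{-cn}$. Choosing $m$ of them at random gives Assumption 3.2. So it suffices to treat the Bernoulli model. Recall that $u(\rho)\to\infty$ as $\rho\to0$.

1) *Proof of (3.8).* Consider the set on which $\|P_{T^\perp}H\|_*+\lambda\|H\|_1\le1$. There we have $\|H\|_F\le2\sqrt\nu$ and
$$\lambda\langle G,H\rangle\le\lambda\|G\|+\|P_TG\|_\infty.$$
The real components of $P_TG$ have variance at most $2\nu/n$, so the right side has bounded mean. Proposition 2.2 with $t=\sqrt{20\log n}$ bounds $\lambda\|P_\Omega H\|_1$ by
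$$\rho+C/u(\rho)+C\sqrt{\nu(\log n)/n}\le1/8.$$

2) *Proof of (3.9).* Fix $I$ with $|I|=s\le s_0$. A subscript $I$ means that the rows outside $I$ are set to zero. For $H\in\mathcal K$,
$$\langle G,H_I\rangle=\langle G_IY,X_I\rangle+\langle P_TG_I,H\rangle.$$
We have $\|X_I\|_F^2\le s^\theta$. Let $W$ be formed from the rows of $G$ in $I$. On the event of Proposition 2.4, Lemma 3.5 and $YY^*\preceq|HP_V^\perp|$ give $\lambda^2\|G_IY\|_F^2\le Cs^\theta$. Outside this event, use $\|G_IY\|_F\le n^{1/4}\|G\|$ and the Cauchy–Schwarz inequality. It follows that
$$\lambda\,\mathbb E\sup_{H\in\mathcal K}\langle G_IY,X_I\rangle\le Cs^\theta.$$

Next, $P_TG_I=G_IP_V+P_UG_IP_V^\perp$. The real components in its $k$th row have standard deviation at most
$$\sigma_k=1_{k\in I}\sqrt{\nu/n}+\Big(\sum_{i\in I}|(P_U)_{ki}|^2\Big)^{1/2},$$
and $\sum_k\sigma_k^2\le4s\nu/n$. Since $\|a\|\le C$,
$$\lambda\,\mathbb E\sup_{H\in\mathcal K}\langle P_TG_I,H\rangle\le C\,\mathbb E\Big(\sum_k\|(P_TG_I)_k\|_\infty^2\Big)^{1/2}\le C\sqrt{s\nu(\log n)/n}.$$

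Apply Proposition 2.2 to $\{H_I:H\in\mathcal K\}$ with $t^2=2(s+12)\log n$. By (3.6), the deviation term multiplied by $\lambda$ is at most
$$C\sqrt{s\bar\nu(\log n)/n}\le Cs^\theta n^{-\varepsilon/6}\sqrt{\log n}.$$
So the left side of (3.9) is at most $(\rho+C/u(\rho)+o(1))s^\theta$, except with probability $n^{-s-12}$. A union bound over all row sets and column sets completes the proof. □

*Proof of Theorem 3.1.* We work on the event of Lemma 3.6, with $H=\hat L-L_0$.

1) *The bound $\sqrt{\mu rn}$.* Comparing the objective values of $(\hat L,\hat S)$ and $(L_0,S_0)$ gives
$$0\ge\mathcal B+\langle UV^*,H\rangle+\lambda\big(\|H\|_1-2\|P_\Omega H\|_1-\|E\|_1\big)\ge\tfrac12\mathcal M-\lambda\|E\|_1.$$
The last step uses (3.8) and $\|UV^*\|_\infty\le\lambda/4$. Thus
$$\mathcal M\le4\sqrt{n_{(2)}}\,\delta.\tag{3.10}$$
Lemma 3.3 now gives $\|H\|_F\le2\sqrt\nu\mathcal M\le8\sqrt{\mu rn}\,\delta$. This proves (3.2) when $\bar\nu>n^{1-\varepsilon}$. From now on, assume $\bar\nu\le n^{1-\varepsilon}$.

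2) *The bound $n^\varepsilon\bar\nu$.* Take the profile of Lemma 3.4 and let $A=\max\{[a],[a']\}$. We may assume $A>0$. Then $H/A\in\mathcal K$, so
$$\|H\|_F\le C\sqrt{\bar\nu}\,A.\tag{3.11}$$
By symmetry, assume that $A$ is attained on a row set $I$ of size $s$. If $s>s_0$, then
$$A\le2\mathcal Ms_0^{-\theta}\le8n^\varepsilon\bar\nu\,\delta/\sqrt n.\tag{3.12}$$
If $s\le s_0$, sum (3.4) over $I$ and use (3.9) to get
$$A\le A/4+4n^\eta\delta+s^{-\theta}\sum_{i\in I}f_i.\tag{3.13}$$
The second bound in (3.5) then gives $A\le8n^\eta\delta+4s^{1-\theta}\nu\mathcal M/n$. For $s\le n/\nu$, this is at most $Cn^\eta\sqrt\nu\,\delta$. For $s>n/\nu$, the same estimate follows from $A\le2\mathcal Ms^{-\theta}$. In every case $A\le Cn^\varepsilon\sqrt{\bar\nu}\,\delta$, and (3.11) proves (3.2).

3) *The bound $n^{1/4+\varepsilon}$.* Let $\nu\le n^{1/2-\varepsilon}$, so that $\bar\nu=\sqrt n$. The first bound in (3.5), together with (3.11), gives
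$$s^{-\theta}\sum_{i\in I}f_i\le Cn^\eta\sqrt{\nu/n}\;n^{1/4}A\le Cn^{-\varepsilon/6}A.$$
This term can be absorbed into the left side of (3.13). So each of (3.12) and (3.13) implies $A\le Cn^\varepsilon\delta$, and (3.11) proves (3.3). □

### 3.4 Sharpness

All matrices constructed in this subsection are real, and we reuse the auxiliary letters of Sections 3.2 and 3.3. Define
$$\mathrm{gap}_D(N,S)=\|N\|_*-\langle D,N\rangle+\lambda\|S\|_1-\langle D,S\rangle.$$
This function is subadditive in $(N,S)$. We will construct a decomposition with a negative gap, for a matrix $D$ that violates the dual constraints only on a small subspace or a small block. Every minimizer must then be large there.

Fix an integer $\ell\ge20/\varepsilon$. Let $\kappa$ be the largest even integer for which $K=2^\kappa$ satisfies $k:=K^{\ell+20}\le\sqrt n$. Then
$$c\sqrt n\le k\le\sqrt n,\qquad K^{40}\le n^\varepsilon.$$
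Let $j=2^p\in[\kappa^2,2\kappa^2)$. Every fixed power of $j$ is $o(K)$. By the intermediate value theorem, there are $\alpha\in(0.6,0.65)$ and $d>0$ with
$$dj/2=\alpha+d,\qquad\alpha^2=(1-\alpha)(1+d).\tag{3.14}$$

Let $\mathcal H_t=2^{-t/2}((-1)^{x\cdot y})_{x,y\in\mathbb F_2^t}$ be the Walsh–Hadamard matrix. Let $P=I_K\otimes(\mathbf 1_K\mathbf 1_K^*/K)$. For $0\le l\le\ell$, a matrix has *type $l$* if signed permutations of its rows and columns turn it into
$$P^{\otimes l}\otimes\mathcal H_t\otimes\mathcal H_t,\qquad t=(\ell+10-l)\kappa.$$
Such a matrix is a partial isometry of order $K^{2\ell+20}$ and rank $K^{2\ell+20-l}$. Its nonzero entries are $\pm K^{-\ell-10}$.

The first lemma lowers the rank by a change of small $l_1$-norm. It is inspired by the non-rigidity of Walsh–Hadamard matrices [2]; see also [13].

**Lemma 3.7.** *Let $F$ have type $l+1$, where $0\le l<\ell$. There are sign matrices $\Theta_a$, $a\in\mathbb F_2^p$, with $\Theta_a\circ\Theta_{a'}=\Theta_{a+a'}$, such that the following holds. For each $a\ne0$ there are orthogonal matrices $A_0,A_1,B_0,B_1$ and orthogonal projections $\Pi'\preceq\Pi$ for which the matrices $F^a_{ef}=A_e\Pi B_f^*$ have these properties.*

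1. *$A_0\Pi'B_0^*=F\circ\Theta_a$, and $F^a_{00}$ agrees with this matrix on the support of $F$.*
2. *For each $\omega\in\mathbb F_2^p$, the entries of $\sum_{a\ne0}(-1)^{a\cdot\omega}F^a_{00}$ outside the support of $F$ have modulus at most $(j/2)K^{-\ell-10}$.*
3. *For $(e,f)\ne(0,0)$, the matrix $F^a_{ef}$ has type $l$, and $\|KA_e\Pi'B_f^*-F^a_{ef}\|_1\le(j/K)\|F^a_{ef}\|_1$.*

*Proof.* Put $t=(\ell+10-l)\kappa\ge11\kappa$ and $\mathcal H=\mathcal H_t$. Write $x\in\mathbb F_2^t$ as $(x',x'')$, where $x''$ consists of the last $\kappa$ bits. Let $F'$ have the entry
$$2^{-t}\,1_{x''=v''}\,(-1)^{x\cdot y+u\cdot v}$$
in row $(x,u)$ and column $(y,v)$. On its support, $x''\cdot y''+u''\cdot v''=v''\cdot y''+u''\cdot x''$, and this can be absorbed into row and column signs. So $P^{\otimes l}\otimes F'$ has type $l+1$, and we may assume that it equals $F$. It suffices to treat $F'$. Afterwards we tensor the projections with $P^{\otimes l}$, the orthogonal matrices with the identity, and the $\Theta_a$ with an all-ones matrix.

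We make two choices. First, a uniformly random bilinear map $\beta:\mathbb F_2^p\times\mathbb F_2^\kappa\to\mathbb F_2^{5\kappa}$ satisfies
$$\mathbb E\sum_{a\ne0,\,g\ne0}2^{-|\beta(a,g)|}\le jK(3/4)^{5\kappa}\le j/K,$$
where $|\cdot|$ is the Hamming weight. Fix $\beta$ for which the sum is at most $j/K$. Define $\sigma_a(x')\in\mathbb F_2^\kappa$, which is linear in $a$, by
$$g\cdot\sigma_a(x')=\sum_{i\le5\kappa}\beta_i(a,g)\,x_{2i-1}x_{2i}.$$
Second, choose signs $\epsilon_a(z)$, $z\in\mathbb F_2^\kappa$, such that
$$\Big|\sum_{a\ne0}(-1)^{a\cdot\omega}\epsilon_a(z)\epsilon_a(z')\Big|\le j/2\qquad\text{for all }\omega\text{ and }z\ne z'.\tag{3.15}$$
By Hoeffding's inequality, random signs fail with probability at most $2jK^2e^{-j/8}<1$.

Fix $a\ne0$. Let $G$ be the signed permutation matrix whose row $x$ has the entry $\epsilon_a(x'')$ in column $(x',x''+\sigma_a(x'))$. Put $q(x)=\sum_{i\le t/2}x_{2i-1}x_{2i}$, and
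$$Q=\mathrm{diag}\big((-1)^{q(x)}\big),\qquad Q_g=\mathrm{diag}\big((-1)^{g\cdot(x''+\sigma_a(x'))}\big).$$
Define
$$A_0=G\otimes\mathcal H,\quad A_1=\mathcal HQ\otimes\mathcal H,\quad B_0=\mathcal H\otimes G,\quad B_1=\mathcal H\otimes\mathcal HQ,$$
$$\Pi=I,\qquad\Pi'=K^{-1}\sum_{g\in\mathbb F_2^\kappa}Q_g\otimes Q_g.$$
The entries of $A_0B_0^*$ are
$$2^{-t}\epsilon_a(x'')\epsilon_a(v'')(-1)^{x\cdot y+u\cdot v}\,\Theta_a,\qquad\Theta_a:=(-1)^{\sigma_a(x')\cdot y''+u''\cdot\sigma_a(v')}.$$
Inserting $Q_g\otimes Q_g$ multiplies them by $(-1)^{g\cdot(x''+v'')}$. Averaging over $g$ proves property 1. Each entry of $\Theta_a$ is a character as a function of $a$, so (3.15) proves property 2.

Let $C_g=\mathcal HQQ_g\mathcal H$. For $(e,f)=(1,0),(0,1),(1,1)$, the matrix $A_e(Q_g\otimes Q_g)B_f^*$ equals, respectively,
$$C_g\otimes\mathcal HQ_gG^*,\qquad GQ_g\mathcal H\otimes C_g,\qquad C_g\otimes C_g.$$
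The matrix $C_0=(2^{-t/2}(-1)^{q(x+y)})_{x,y}$ is obtained from $\mathcal H$ by signed permutations. This gives the assertion about types.

Each $C_g$ is a tensor product of $t/2$ matrices of order $4$, one for each pair of bits. If the quadratic term of the pair cancels in $QQ_g$, the factor is a permutation matrix. Otherwise its entries are $\pm1/2$. Hence $\|C_g\|_1=2^{-|\beta(a,g)|}\|C_0\|_1$. Summing over $g\ne0$ proves property 3. □

We now iterate this step. Let $\Gamma=(\mathbb F_2^p)^{3\ell}$ and
$$b=\Big\lceil\frac{(\alpha+d)\sqrt n}{|\Gamma|K^{\ell+10}}\Big\rceil,\qquad\lambda_1=\frac{\alpha+d}{|\Gamma|bK^{\ell+10}}.$$
Since $b\ge K$, we have $(1-1/K)\lambda\le\lambda_1\le\lambda$. For $\xi\in\Gamma$, let $\chi_\xi$ be the unit vector on $\Gamma\times\{1,\dots,b\}$ with entry $(|\Gamma|b)^{-1/2}(-1)^{\xi\cdot x}$ at $(x,i)$. These vectors are orthonormal.

**Lemma 3.8.** *Let $F$ have type $\ell$. Let $O$ consist of one or three copies of $\chi_0\chi_0^*\otimes F$ placed side by side. After padding $O$ with zeros, there are matrices $D,E,N,S$ with $o(n)$ rows and columns such that*
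$$E=O+N+S,\qquad\|E\|_F\le K^{11},$$
$$\|D\|_\infty\le\lambda,\qquad\|D-\alpha O\|\le1,\qquad\mathrm{gap}_D(N,S)\le o(k).$$
*The row and column spaces of $D-\alpha O$ and of $N$ are orthogonal to those of $O$.*

*Proof.* We use block matrices with blocks of order $|\Gamma|bK^{2\ell+20}\le n/K^{10}$. Let $[I,J;\xi,F']$ denote the matrix with $\chi_\xi\chi_\xi^*\otimes F'$ in block $(I,J)$ and zeros elsewhere. We call $\xi$ its label. Matrices with different labels have orthogonal row spaces and orthogonal column spaces.

1) *A forest of blocks.* Each node $v$ has a level $l$, a block $(I_v,J_v)$, a label $\xi_v$ and a matrix $F_v$ of type $l$. Put $O_v=[I_v,J_v;\xi_v,F_v]$. The roots are the blocks of $O$. They have level $\ell$ and label $0$, and they count as siblings.

Index the factors of $\Gamma$ by pairs $(l,i)$ with $1\le l\le\ell$ and $1\le i\le3$. Let $v$ have level $l\ge1$ and be the $i$th among its siblings. For $a\in\mathbb F_2^p$, let $\xi_{v,a}$ be $\xi_v$ with $a$ added in factor $(l,i)$.

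Apply Lemma 3.7 to $F_v$. For each $a\ne0$, create a new block row $I'$ and a new block column $J'$. Give $v$ three sibling children, of level $l-1$ and label $\xi_{v,a}$. They occupy the blocks $(I_v,J')$, $(I',J_v)$, $(I',J')$ and carry $F^a_{01},F^a_{10},F^a_{11}$, respectively.

Different nodes occupy different blocks. Different pairs $(v,a)$ with $a\ne0$ have different nonzero labels. There are at most $Cj^\ell$ nodes, so $o(n)$ rows and columns are used. Define
$$D=\alpha\sum_vO_v-d\sum_{v\text{ internal}}\ \sum_{a\ne0}[I_v,J_v;\xi_{v,a},F^a_{00}].$$

2) *The spectral norm.* The part of $D$ with label $0$ is $\alpha O$. Omitting the factor $\chi_\xi\chi_\xi^*$, the part with label $\xi=\xi_{v,a}$ is
$$\mathrm{diag}(A_0,A_1)\,(D_0\otimes\Pi)\,\mathrm{diag}(B_0,B_1)^*,\qquad D_0=\begin{pmatrix}-d&\alpha\\ \alpha&\alpha\end{pmatrix}.$$
By (3.14), $D_0$ has the eigenvalue $1$ with eigenvector $z=(z_0,z_1)^*=(1,(1+d)/\alpha)^*$. Its other eigenvalue is $\alpha-d-1\in(-1,0)$. Hence $\|D-\alpha O\|\le1$.

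Let $N_{v,a}$ be obtained from this part by replacing $D_0\otimes\Pi$ with $zz^*\otimes\Pi'$. Then $\langle D,N_{v,a}\rangle=\|N_{v,a}\|_*$.

3) *The entries.* Let $v$ be an internal node. Consider an entry of its block at which $O_v$ is nonzero, and write $x$ for the value of $O_v$ there. Then $[I_v,J_v;\xi_{v,a},F_v\circ\Theta_a]$ has the value $x\psi(a)$, where $\psi$ is a character of $\mathbb F_2^p$. By Lemma 3.7(1), the entry of $D$ is
$$x\Big(\alpha+d-d\sum_a\psi(a)\Big).$$
The sum is $0$ or $j$. By (3.14), the entry is $\lambda_1\mathrm{sgn}(x)$ or $-\lambda_1\mathrm{sgn}(x)$, respectively. The other entries of this block are bounded by $\lambda_1$, by Lemma 3.7(2). So are the entries of the leaf blocks. Thus $\|D\|_\infty\le\lambda$.

The same computation shows that
$$S_v=-\sum_{a\in\mathbb F_2^p}[I_v,J_v;\xi_{v,a},F_v\circ\Theta_a]$$
satisfies $\langle D,S_v\rangle=\lambda_1\|S_v\|_1$. Also $\|S_v\|_1\le j\|O_v\|_1$.

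4) *The decomposition.* The block $(I_v,J_v)$ cancels in $O_v+S_v+\sum_{a\ne0}N_{v,a}$. By Lemma 3.7(3),
$$O_v+S_v+\sum_{a\ne0}N_{v,a}=\sum_{u\text{ child of }v}\frac{z_ez_f}K(O_u+R_u),\qquad\|R_u\|_1\le\frac jK\|O_u\|_1,$$
where the child $u$ carries $F^a_{ef}$. Give each root the weight $1$, and put $w_u=w_vz_ez_f/K$. The weighted identities telescope to $E=O+N+S$, with
$$E=\sum_{v\text{ leaf}}w_vO_v,\qquad N=\sum_{v,a}w_vN_{v,a},\qquad S=\sum_vw_vS_v-\sum_uw_uR_u.$$

At level $l$ we have $w_v\le(4/K)^{\ell-l}$. Hence $\|E\|_F\le Cj^\ell K^{10}\le K^{11}$. The nonzero entries of $O_v$ have modulus at least $\lambda$, so
$$w_v\lambda\|O_v\|_1\le w_v\|O_v\|_F^2\le4^\ell k.$$
It follows that $\mathrm{gap}_D(N,S)\le Cj^{\ell+1}k/K=o(k)$. □

**Lemma 3.9.** *In each of the two cases below, there are matrices $D,E,N,S,\Delta_1,\Delta_2$ of order $o(n)$, and matrices $U_1,V_1$ with $r_1\le\min\{r/2,2\sqrt n\}$ orthonormal columns, with the following properties.*

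- *The rows of $U_1$ and $V_1$ have $l_1$-norm at most $\sqrt{r/n}$.*
- *$U_1^*D=U_1^*N=0$, $DV_1=NV_1=0$, and $E-N-S\in T_1:=\{U_1Y^*+XV_1^*\}$.*
- *$\|D-\Delta_1\|\le1$, $\|D-\Delta_2\|_\infty\le\lambda$ and $\|D\|_\infty\le2\lambda$.*
- *$\|E\|_F\le K^{11}$ and $\mathrm{gap}_D(N,S)\le-c\sqrt n$.*

*(a) For every $r$, one can take $r_1=0$, $\Delta_2=0$ and $\|\Delta_1\|_F\le n^{1/4}$.*

*(b) For $n^{1/2+\varepsilon}\le r\le n$, one can take $\Delta_1=0$ and $\|\Delta_2\|_F\le2\sqrt n/r$.*

*Proof.* (a) Apply Lemma 3.8 with three copies. Then $O/\sqrt3$ is a partial isometry of rank $k$. Put $\Delta_1=(\alpha-1/\sqrt3)O$ and replace $N$ by $N+O$. The gap is at most $(\sqrt3-3\alpha+o(1))k\le-ck$.

(b) Apply Lemma 3.8 with one copy of $F=P^{\otimes\ell}\otimes C_0\otimes C_0$. Here $C_0=(\mathcal HQ)\mathcal H$ is as in the proof of Lemma 3.7, with $t=10\kappa$. This factorization gives $O=\sum_{v=1}^kx_vy_v^*$, where $(x_v)$ and $(y_v)$ are orthonormal systems. Their nonzero entries have modulus $(|\Gamma|bK^{\ell+20})^{-1/2}\le CK^{-5}n^{-1/4}$. Each coordinate lies in the supports of at most $K^{20}$ vectors of each system.

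Regard these $k$ indices as the leaves of a complete $K$-ary tree of height $\ell+20$, with root $o$. Give each internal vertex $v$ its own $K+1$ new groups of coordinates, each of size
$$b_1=\lceil3\alpha\sqrt n/(K+1)\rceil.$$
Let $x_v=y_v$ be the constant unit vector on their union. Complete it to an orthonormal basis of the vectors on this union that are constant on each group. Denote the $K$ additional vectors by $h_u$, where $u$ runs over the children of $v$. Put $\gamma_u=2/\sqrt K$ for $u\ne o$.

Let $h_o$ be the constant unit vector on $b_0=\lceil n/r\rceil$ further coordinates, and put $\gamma_o=(2\lambda b_0/\alpha)^{1/2}=o(1)$. In total, $O(n/K)$ coordinates have been added.

Replace the summand $\alpha O$ of $D$ by
$$\alpha\sum_v(x_v+\gamma_vh_v)(y_v-\gamma_vh_v)^*,$$
where $v$ runs over all vertices. The columns of $U_1$ and $V_1$ are the normalized vectors $h_v-\gamma_vx_v$ and $h_v+\gamma_vy_v$, respectively. Then $r_1\le2k$, and the required orthogonality relations hold. Also $\|D\|\le1$, because $\alpha(1+\gamma_v^2)\le1$. The rows of $U_1$ and $V_1$ have $l_1$-norm at most
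$$\max\{K^{20}n^{-1/4},\,b_0^{-1/2}\}\le\sqrt{r/n}.$$

The new entries of $D$ are as follows.

- In the diagonal block of an internal vertex, they equal $-3\alpha/((K+1)b_1)\in[-\lambda,-(1-1/b_1)\lambda]$ within a group. Between different groups they equal $\alpha(1+4/K)/((K+1)b_1)\le\lambda$.
- Between an internal vertex and its parent, their modulus is at most $2\alpha/(b_1\sqrt{K(K+1)})\le\lambda$.
- Between the original coordinates and a parent of leaves, their modulus is at most $CK^{-4}\lambda$.
- Between the supports of $x_o$ and $h_o$, their modulus is at most $\sqrt{2/3}\,\lambda$.
- In the diagonal block of $h_o$, they equal $-2\lambda$.

So we may take $\Delta_2=-\lambda b_0h_oh_o^*$.

Modulo $T_1$, we have $h_vh_v^*\equiv-\gamma_v^2x_vy_v^*$. For an internal vertex $v$, put $S_v=-x_vy_v^*-\sum_uh_uh_u^*$, where $u$ runs over its children. This matrix equals $-1/b_1$ within each group and vanishes elsewhere. Hence $\mathrm{gap}_D(0,S_v)\le C/b_1$. Moreover,
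$$x_vy_v^*+S_v\equiv\frac4K\sum_ux_uy_u^*.$$
Let $w_v=(K/4)^{\mathrm{height}(v)}$. Telescoping gives
$$O\equiv\sum_{v\text{ internal}}w_vS_v-w_o\gamma_o^{-2}h_oh_o^*\pmod{T_1}.$$
Add the right side to $S$. Since the internal weights sum to at most $k$, the first sum contributes $o(k)$ to the gap. The last term contributes $-\alpha w_o/2=-\frac\alpha24^{-\ell-20}k$. □

*Proof of Theorem 3.2.* Use Lemma 3.9(b) if $r\ge n^{1/2+\varepsilon}$, and Lemma 3.9(a) otherwise. Place its matrices on a coordinate set $\mathcal C_1$ of size $o(n)$. We use three further coordinate sets $\mathcal C_2,\mathcal C_3,\mathcal C_4$, each of size at most $n/4$. The four sets are disjoint.

1) *The low-rank matrix.* Let $|\mathcal C_2|>n/8$ be a power of two. Let $\Phi$ consist of $r_1$ columns of the Walsh–Hadamard matrix on $\mathcal C_2$.

Put $r_2=r-2r_1$. Let the columns of $\Psi$ be the normalized indicators of $r_2$ disjoint subsets of $\mathcal C_3$, each of size $\lfloor n/(4r_2)\rfloor$. Let $R$ be an orthogonal matrix of order $r_2$ with entries bounded by $\sqrt{2/r_2}$, such as the Hartley matrix. These two matrices are omitted if $r_2=0$. Put
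$$U=[U_1,\Phi,\Psi R],\qquad V=[\Phi,V_1,\Psi],\qquad L_0=\sigma UV^*,$$
where $\sigma$ will be large. The squared row norms of $U$ and $V$ are at most $8r/n$. Also $\|UV^*\|_\infty\le\sqrt{128r}/n\le\lambda$. So $L_0$ is $128$-incoherent. It vanishes on $\mathcal C_1\times\mathcal C_1$.

2) *The outliers.* Let $|\mathcal C_4|\in(c_0n/2,c_0n]$ be a power of two, where $c_0$ is a small constant. Let $\Sigma_0$ be a $\pm1$ Hadamard matrix on $\mathcal C_4\times\mathcal C_4$. Let $\Sigma$ equal $\sigma\Sigma_0$ on this block and $1/\sigma$ elsewhere.

Put $\Lambda_0=\lambda P_\Omega\Sigma_0$. With probability at least $1-e^{-cn}$,
$$\|\Lambda_0\|\le1,\qquad\|\Lambda_0\|_F^2\ge cn.$$
In the Bernoulli model of density $m/n^2$, this follows from Proposition 2.1(5), $\|\Sigma_0\|=\sqrt{|\mathcal C_4|}$ and Chernoff's bound. Conditioning on $|\Omega|=m$ multiplies the failure probability by at most $n^2+1$.

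On this event, $\Lambda=D+UV^*+\Lambda_0$ satisfies
$$\|\Lambda-\Delta_1\|\le1,\qquad\|\Lambda-\Delta_2\|_\infty\le\lambda.\tag{3.16}$$
Indeed, its three summands have disjoint supports, orthogonal row spaces and orthogonal column spaces.

3) *The noise.* Put $\delta=2K^{11}$, $\tau=\delta/\|\Lambda\|_F$ and $Z_0=E+\tau D$. Since $\|D\|_F=o(\sqrt n)$, we have $\|Z_0\|_F\le\delta$. The pair
$$L_1=L_0-\tau UV^*+E-S,\qquad S_1=S_0-\tau\Lambda_0+S$$
is feasible, because $M-L_1-S_1=\tau\Lambda$. Every solution satisfies
$$\langle\Lambda,\hat L+\hat S\rangle\ge\langle\Lambda,M\rangle-\delta\|\Lambda\|_F=\langle\Lambda,L_1+S_1\rangle.$$
Together with optimality, this gives $\mathrm{gap}_\Lambda(\hat L,\hat S)\le\mathrm{gap}_\Lambda(L_1,S_1)$.

The directional derivative of the nuclear norm at $UV^*$ in the direction $H$ is $\langle UV^*,H\rangle+\|P_{T^\perp}H\|_*$. Moreover, $P_{T^\perp}(E-S)=N$. Therefore
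$$\lim_{\sigma\to\infty}\mathrm{gap}_\Lambda(L_1,S_1)=\mathrm{gap}_D(N,S)\le-c\sqrt n.$$
On the other hand, (3.16) and $\langle\Delta_1,L_0\rangle=0$ give
$$\begin{aligned}\mathrm{gap}_\Lambda(\hat L,\hat S)&\ge-\langle\Delta_1,\hat L\rangle-\langle\Delta_2,\hat S\rangle\\&\ge-(\|\Delta_1\|_F+\|\Delta_2\|_F)\,\mathrm{Err}-\|\Delta_2\|_1/\sigma.\end{aligned}$$
There are finitely many supports $\Omega$, so one large $\sigma$ works for all of them. We obtain $\mathrm{Err}\ge cn^{1/4}$ in case (a), and $\mathrm{Err}\ge cr$ in case (b). Since $\delta\le2n^{11\varepsilon/40}$, the theorem follows. □

## 4 Conclusion

We have replaced the factor $n$ in the stability theorem for relaxed quaternion PCP by bounds that depend on the rank, without changing the convex program. For square matrices with bounded incoherence and a small constant fraction of randomly located outliers, the worst-case amplification is $n^{1/4}$ for $r\le n^{1/2-\varepsilon}$ and $r$ for admissible $r\ge n^{1/2+\varepsilon}$, up to factors $n^\varepsilon$.

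Three questions remain open. Our bounds do not match in the window $r=n^{1/2+o(1)}$. We have not shown that the dependence on $\mu$ or on the aspect ratio is optimal. Finally, the admissible fraction of outliers depends on $\varepsilon$, and we do not know whether this is necessary.
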